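# Wasserstein PAC-Bayes Learning: Generalisation of the Bures-Wasserstein SGD from One Line Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddouche and Guedj (2023) proved a generalisation bound for the Bures-Wasserstein SGD. Their argument combines covering numbers, Kantorovich duality, Gaussian truncation, differential privacy and a convergence theorem for the algorithm. We give a short proof which uses none of these tools. We apply the classical PAC-Bayes argument to the *gradient* of the generalisation gap and integrate along the segment joining prior and posterior. The resulting bound is explicit, implies theirs, and needs neither convexity nor smoothness. The same lemma recovers their McAllester-type Wasserstein bound for compact predictor spaces, constants included.

**Keywords:** PAC-Bayes, Wasserstein distance, Gaussian variational inference, Generalisation

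## 1 Introduction and earlier results

*On Wasserstein PAC-Bayes learning.* Classical PAC-Bayes bounds (McAllester, 1999; Catoni, 2007) charge a posterior for its Kullback-Leibler (KL) divergence from a prior. Amit et al. (2022) charged it for a Wasserstein distance instead, with explicit rates for finite classes and linear regression. Haddouche and Guedj (2023), hereafter HG, treated compact classes and Gaussian posteriors. Their main theorem concerns the output of the Bures-Wasserstein SGD of Lambert et al. (2022).

Further transport bounds are due to Viallard et al. (2023, 2024) and Beck et al. (2026). These also rest on dual formulas, and we know of no later proof of the theorem of HG.

*PAC-Bayes along a path.* The work closest to ours is Miyaguchi (2019). It bounds infinitesimal increments of the generalisation gap by a PAC-Bayes argument and integrates them along a flow of posteriors. That strategy is the one followed here. Clerico et al. (2022) also move the assumptions from the loss to its gradient, within a chaining argument.

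We add a short self-contained gradient bound, an estimate of the KL divergence averaged along a Gaussian segment, and the deduction of the theorems of HG.

*Outline.* Section 1.1 fixes notation, Section 1.2 states the theorem to be proved, and Section 1.3 summarises our results. Sections 2 to 4 contain the whole proof. Section 5 treats compact predictor spaces. The appendices cover non-differentiable losses and the intermediate Lipschitz bounds of HG, and the main theorem needs neither of them.

### 1.1 Framework

*Learning problem.* Let $\ell:\mathcal H\times\mathcal Z\to\mathbb R$ be a measurable loss, with $\mathcal H=\mathbb R^d$ except in Section 5. Let $S=(z_1,\dots,z_m)$ be i.i.d. with law $\mu$. Set
$$R(h)=\mathbb E_{z\sim\mu}\ell(h,z),\qquad R_S(h)=\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad \Delta_S=R-R_S,$$
and write $\Delta_S(Q)=\mathbb E_{h\sim Q}\Delta_S(h)$. A distribution is *data-free* if it does not depend on $S$. Throughout, $\delta\in(0,1)$, $\xi\sim\mathcal N(0,I_d)$, and $\Pi_\rho$ is the projection onto the centred closed ball of radius $\rho$. The distance $W_p(Q,P)$ is the infimum of $(\mathbb E\|X-Y\|^p)^{1/p}$ over couplings of $Q$ and $P$.

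We keep the labels of HG for the assumptions.

**(A1)** Every $\ell(\cdot,z)$ is $K$-Lipschitz, with $K>0$, and $D:=\sup_z|\ell(0,z)|<\infty$.

The loss is differentiable in the main theorem. For other Lipschitz losses, gradients are understood almost everywhere (Appendix A).

*Standard facts.* The proof uses three textbook facts.

- **Bounded differences** (McDiarmid, 1989). If changing one $z_i$ changes $Z=Z(S)$ by at most $c$, then $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2mc^2/8}$ for all real $t$. A special case is Hoeffding's inequality: with probability at least $1-\delta$, an average of $m$ i.i.d. variables in $[-B,B]$ is within $B\sqrt{2\log(2/\delta)/m}$ of its mean.
- **Change of measure** (see Catoni, 2007). For $f\ge0$, we have $\mathbb E_\nu f\le \mathrm{KL}(\nu,P)+\log\mathbb E_Pe^f$.
- **Gaussian formulas** (for $W_2$, see Olkin and Pukelsheim, 1982). If $Q=\mathcal N(a,\Sigma)$ and $P=\mathcal N(0,\gamma I)$, then
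$$W_2^2(Q,P)=\|a\|^2+\|\Sigma^{1/2}-\sqrt\gamma I\|_F^2,\qquad 2\,\mathrm{KL}(Q,P)=\frac{\|a\|^2+\operatorname{tr}\Sigma}{\gamma}-d-\log\det\frac\Sigma\gamma.$$

### 1.2 The theorem and its original proof

*The algorithm.* Given a Gaussian prior $P$ and $\lambda>0$, define the Gibbs posterior by $\mathrm dQ^*\propto e^{-\frac{\lambda}{2K}R_S}\mathrm dP$. Write its density as $e^{-V_S}$. Let $\hat Q$ minimise $\mathrm{KL}(\cdot,Q^*)$ among non-degenerate Gaussians.

The Bures-Wasserstein SGD, in the version of HG, has parameters $\alpha,M,\eta>0$. From $\hat Q_k=\mathcal N(a_k,\Sigma_k)$ it draws $Y_k\sim\hat Q_k$, forms $B_k=I-\eta(\nabla^2V_S(Y_k)-\Sigma_k^{-1})$, and sets
$$a_{k+1}=\Pi_M\big(a_k-\eta\nabla V_S(Y_k)\big),\qquad \Sigma_{k+1}=\operatorname{clip}^{1/\alpha}(B_k\Sigma_kB_k).\tag{1}$$
Here $\operatorname{clip}^{1/\alpha}$ caps the eigenvalues at $1/\alpha$. The output is $\hat Q_N$, with $N\ge1$.

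**(A3)** In addition to (A1), every $\ell(\cdot,z)$ is convex, twice differentiable and $1$-smooth. The prior is $P=\mathcal N(0,\gamma I)$ with $0<\gamma\le1$, and $\lambda\le2K$. The mean of $\hat Q$ has norm at most $M$ almost surely.

**Theorem 1 (HG, Section 5).** *Assume (A3), $d\ge3$ and $d\log d<\log m$. Let $\delta$ exceed a threshold $\beta_m=\mathcal O(m^{-1/2})$. Run (1) with*
$$\frac\alpha9I\preceq\Sigma_0\preceq\frac1\alpha I,\qquad \eta\asymp\frac{\alpha^2\delta}{d},\qquad N\gtrsim\frac{d}{\alpha^3\delta}\log\frac{W_2(\hat Q_0,\hat Q)}{\delta}.$$
*Then, with probability at least $1-2\delta$,*
$$|\Delta_S(\hat Q_N)|\le\tilde{\mathcal O}\left(\sqrt{2K\frac dm\big(1+W_1(\hat Q,Q^*)\big)+(1+K^2\log m)\frac{\log(m/\delta)}m}\right).\tag{2}$$

The notation $\tilde{\mathcal O}$ hides powers of $\log d$ and $\log m$, and treats $D,M,\alpha$ as constants. HG also give a version for general $N$ and $\eta$, with additional non-negative optimisation errors under the root.

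*The original route.* HG reach (2) in five stages.

1. A covering argument shows that $\Delta_S^2$ is nearly Lipschitz with a small constant.
2. Kantorovich duality and an exponential moment turn this into a $W_1$ bound on a ball.
3. Estimates of the incomplete Gamma function transfer that bound to Gaussians and unbounded losses.
4. A differential privacy theorem and a max-information theorem allow $Q^*$ to serve as the prior.
5. The convergence theorem of Lambert et al. (2022) and their covariance lemma compare $\hat Q_N$ with $\hat Q$.

### 1.3 Summary of the contributions

*A short proof of a stronger statement.* One concentration lemma (Lemma 2) and one line integral (Theorem 3) replace all five stages. For $d\ge3$ and $d\log d<\log m$, they give with probability at least $1-2\delta$
$$|\Delta_S(\hat Q_N)|\le8\left(D+KM+K\sqrt{\frac{\log m}{\alpha}}\right)\sqrt{\frac{\log(m/\delta)}m}.\tag{3}$$
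Thus the last term under the root in (2) is enough, with no hidden logarithm.

Nothing is lost in the other parameters. The explicit inequality behind (2) contains a term $(D+K\rho)\sqrt{\log(m/\delta)/m}$ with $\rho\ge M+2\sqrt{\log(m)/\alpha}$, and the right side of (3) is at most eight times that term.

*The role of optimisation.* The proof shows that, when $d\log d<\log m$, generalisation already follows from the projection and the clipping in (1). Convergence of the algorithm becomes useful in higher dimension, and Corollary 5 turns it into a guarantee for every $d$.

*Discussion of the assumptions.* Bound (3) needs only (A1). It holds for every $\delta$, step size, initialisation and $N\ge1$, provided the iterates are defined.

## 2 A PAC-Bayesian bound for gradients

We start with McAllester's bound for vector-valued functions. Applying bounded differences to a norm is a classical device; see Rivasplata et al. (2018) for its use in PAC-Bayes learning.

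**Lemma 2.** *Let $g:\mathbb R^d\times\mathcal Z\to\mathbb R^k$ be measurable with $\|g\|\le b$, and let $G_S(h)=\mathbb E_zg(h,z)-\frac1m\sum_ig(h,z_i)$. Let $P$ be data-free. With probability at least $1-\delta$, every distribution $\nu$ satisfies*
$$\mathbb E_\nu\|G_S\|^2\le\frac{4b^2}m\Big(\mathrm{KL}(\nu,P)+\log\frac3\delta\Big).$$

The main case is $g=\nabla_h\ell$, for which $b=K$ and $G_S=\nabla\Delta_S$. The gradient is bounded even when the loss is not, which is why no truncation is needed.

*Proof.* Fix $h$ and let $Z=\sqrt m\,\|G_S(h)\|/b$. Independence gives $\mathbb EZ^2\le1$. Changing one $z_i$ changes $Z$ by at most $2/\sqrt m$, so $\mathbb Ee^{tZ}\le e^{t\mathbb EZ+t^2/2}$ for all real $t$. With $\zeta\sim\mathcal N(0,1)$ independent of $S$,
$$\mathbb Ee^{Z^2/4}=\mathbb Ee^{\zeta Z/\sqrt2}\le\mathbb Ee^{\zeta\,\mathbb E[Z]/\sqrt2+\zeta^2/4}=\sqrt2\,e^{(\mathbb EZ)^2/2}\le3.$$
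Integrate over $h\sim P$. By Markov's inequality, $\mathbb E_P\exp\big(m\|G_S\|^2/(4b^2)\big)\le3/\delta$ with probability at least $1-\delta$. On this event, change the measure from $P$ to $\nu$. ∎

## 3 A PAC-Bayesian bound for Gaussian posteriors

We now integrate Lemma 2 from the prior to the posterior.

**Theorem 3.** *Assume (A1), fix any $\gamma>0$ and let $P=\mathcal N(0,\gamma I)$. With probability at least $1-2\delta$, every Gaussian $Q$, possibly degenerate, satisfies, with $W=W_2(Q,P)$,*
$$|\Delta_S(Q)|\le2KW\sqrt{\frac{W^2/\gamma+\log(3/\delta)}m}+\big(D+K\sqrt{\gamma d}\big)\sqrt{\frac{2\log(2/\delta)}m}.\tag{4}$$

The first term is the cost of moving from $P$ to $Q$, and has no explicit dependence on $d$. The second is a test bound for $P$. The key point is that $\mathrm{KL}(Q,P)$ may be infinite, while the divergence *averaged along the segment* from $P$ to $Q$ is at most $W^2/\gamma$.

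*Proof.* Write $Q=\mathcal N(a,\Sigma)$ and $\Sigma^{1/2}=\sqrt\gamma(I+U)$. The matrix $U$ is symmetric, with eigenvalues $u_i\ge-1$. For $t\in[0,1]$, let $\nu_t$ be the law of
$$X_t=ta+\sqrt\gamma\,(I+tU)\xi.$$
Then $\nu_0=P$, $\nu_1=Q$, and $\mathbb E\|X_1-X_0\|^2=\|a\|^2+\gamma\sum_iu_i^2=W^2$.

*Step 1: the averaged divergence.* For $t<1$, the Gaussian formula gives
$$\mathrm{KL}(\nu_t,P)=\frac{t^2W^2}{2\gamma}+\sum_{i=1}^d\big(tu_i-\log(1+tu_i)\big).\tag{5}$$
For $u\ge-1$ we have $tu-\log(1+tu)=\int_0^t\frac{su^2}{1+su}\,\mathrm ds$ and $1+su\ge1-s$. Exchanging the two integrals,
$$\int_0^1\big(tu-\log(1+tu)\big)\,\mathrm dt=\int_0^1\frac{(1-s)\,s\,u^2}{1+su}\,\mathrm ds\le\frac{u^2}2.$$
Hence $\int_0^1\mathrm{KL}(\nu_t,P)\,\mathrm dt\le\frac{W^2}{6\gamma}+\frac{W^2}{2\gamma}\le W^2/\gamma$.

*Step 2: the line integral.* Work on the event of Lemma 2 for $g=\nabla_h\ell$, which does not depend on $Q$. The Cauchy-Schwarz inequality and Step 1 give
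$$\begin{aligned}|\Delta_S(Q)-\Delta_S(P)|&=\left|\int_0^1\mathbb E_\xi\langle\nabla\Delta_S(X_t),X_1-X_0\rangle\,\mathrm dt\right|\\&\le W\left(\int_0^1\mathbb E_{\nu_t}\|\nabla\Delta_S\|^2\,\mathrm dt\right)^{1/2}\le2KW\sqrt{\frac{W^2/\gamma+\log(3/\delta)}m}.\end{aligned}$$

*Step 3: the prior.* By (A1), $|\mathbb E_{h\sim P}\ell(h,z)|\le D+K\sqrt{\gamma d}$ for every $z$. By Hoeffding's inequality, $|\Delta_S(P)|$ is at most the second term of (4) with probability at least $1-\delta$. A union bound concludes. ∎

## 4 Generalisation of the Bures-Wasserstein SGD

Theorem 1 now follows by substitution.

**Theorem 4.** *Assume (A1) and let $r=\sqrt{M^2+d/\alpha}$. With probability at least $1-2\delta$ over $S$, every run of (1) satisfies, for all $N\ge1$,*
$$|\Delta_S(\hat Q_N)|\le3\sqrt2\,(D+Kr)\sqrt{\frac{2d+\log(3/\delta)}m}.\tag{6}$$
*If $d\ge3$ and $d\log d<\log m$, this implies (3), and hence Theorem 1.*

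*Proof.* By (1), $\|a_N\|\le M$ and $0\preceq\Sigma_N\preceq I/\alpha$. Apply Theorem 3 with the variance $\gamma=r^2/d$, which need not be that of the prior defining $Q^*$. Then
$$W^2\le\|a_N\|^2+\operatorname{tr}\Sigma_N+\gamma d\le2r^2,\qquad W^2/\gamma\le2d,$$
and (4) gives (6).

If $d\ge3$ and $d\log d<\log m$, then $d<\log m$. Therefore $2d+\log(3/\delta)\le3\log(m/\delta)$ and $r\le M+\sqrt{\log(m)/\alpha}$. As $3\sqrt6<8$, we obtain (3).

The right side of (3) is at most $C\sqrt{(1+K^2\log m)\log(m/\delta)/m}$, where $C$ depends only on $D,M,\alpha$. The other terms in (2), and in its version for general $N$ and $\eta$, are non-negative. Both bounds follow. ∎

This completes the proof of the main theorem. The remaining results are complements.

*Optimisation guarantees in every dimension.* For large $d$, (6) is of order $d/\sqrt m$. Iterates close to $\hat Q$ satisfy a better bound.

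**Corollary 5.** *Assume (A1), and define $Q^*$ and $\hat Q$ from $P=\mathcal N(0,\gamma I)$. With probability at least $1-2\delta$, for all $N$, inequality (4) holds for $Q=\hat Q_N$ with $W$ replaced by $W_2(\hat Q_N,\hat Q)+\gamma\lambda$.*

Under (A3), $\gamma\lambda\le2K$. Any guarantee $W_2(\hat Q_N,\hat Q)\le1$ therefore gives a gap $\mathcal O\big(\sqrt{d\log(3/\delta)/m}\big)$ for all $d$ and $m$, with a constant depending on $D,K,\gamma$. The approximation error $W_1(\hat Q,Q^*)$ does not appear.

*Proof.* Let $w=W_2(\hat Q,P)$. Up to an additive constant, $\mathrm{KL}(Q,Q^*)$ equals $\mathrm{KL}(Q,P)+\frac\lambda{2K}\mathbb E_QR_S$. Comparing the minimiser $\hat Q$ with the Gaussian $P$ gives
$$\frac{w^2}{2\gamma}\le\mathrm{KL}(\hat Q,P)\le\frac\lambda{2K}\big(\mathbb E_PR_S-\mathbb E_{\hat Q}R_S\big)\le\frac{\lambda w}2.$$
The first inequality, a case of Talagrand (1996), follows from (5) at $t=1$, which is valid because $\hat Q$ is non-degenerate. The last holds because $R_S$ is $K$-Lipschitz. Thus $w\le\gamma\lambda$, and we conclude by Theorem 3 and the triangle inequality. ∎

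## 5 A McAllester-type bound for compact predictor spaces

Lemma 2 also gives the $W_1$ bound on which HG build their theory. Here the prior and the posterior are arbitrary.

**Theorem 6.** *Let $\mathcal H$ be a compact subset of the centred closed ball of radius $\rho$. Let $\ell$ take values in $[0,1]$ and be $K$-Lipschitz in $h$. Let $P$ be a data-free distribution on $\mathcal H$, and set $\Lambda=\frac d2\log(1+\rho^2m^2)+\log\frac6\delta$. With probability at least $1-\delta$, every distribution $Q$ on $\mathcal H$ satisfies*
$$|\Delta_S(Q)|\le\sqrt{\frac{4K\big(\Lambda W_1(Q,P)+1\big)+\log(6/\delta)}m}.\tag{7}$$

*Comparison with HG.* With $L=\log\big(3(1+2\rho m)/\delta\big)$, the bound in their Section 2.2 reads
$$|\Delta_S(Q)|\le\sqrt{\frac{4K(2K+1)\,dL\,\big(W_1(Q,P)+\varepsilon_m\big)+\log(3m/\delta)}m},\tag{8}$$
where $\varepsilon_m\ge8/\log(3/\delta)$. It is trivial for $m=1$. For $m\ge2$, since $dL\varepsilon_m\ge8$, it follows from (7) as soon as $(\Lambda-dL)W_1(Q,P)\le7$. There are two cases.

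- If $\rho m\ge1$, then $2\sqrt{1+\rho^2m^2}\le1+2\rho m$, so $\Lambda\le dL$.
- If $\rho m<1$, then $\Lambda\le dL+\log2$ and $W_1(Q,P)\le2\rho\le1$.

So (7) implies (8), even with the factor $2K+1$ deleted.

Like Amit et al. (2022) and HG, we study the regularity of $\Delta_S^2$. A Gaussian perturbation takes the place of a net, as in Catoni and Giulini (2017).

*Proof.* Extend $\ell$ to $\mathbb R^d$ with the same range and Lipschitz constant (Appendix A). Let $\sigma^2=1/(dm^2)$ and $f(x)=\mathbb E_\xi\Delta_S^2(x+\sigma\xi)$. Since $\Delta_S^2$ is $4K$-Lipschitz, $\Delta_S^2\le f+4K/m$.

*Step 1: the Lipschitz constant of $f$.* Apply Lemma 2 at level $\delta/2$, with
$$g=(\nabla_h\ell/K,\;2\ell-1),\qquad b^2=2,\qquad\text{and the prior }\ \Gamma=\mathcal N\big(0,(\sigma^2+\rho^2/d)I\big).$$
Almost everywhere,
$$\|\nabla(\Delta_S^2)\|=2|\Delta_S|\,\|\nabla\Delta_S\|\le\frac K2\Big(\frac{\|\nabla\Delta_S\|^2}{K^2}+4\Delta_S^2\Big)=\frac K2\|G_S\|^2.$$
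For $\|x\|\le\rho$, the measure $\nu=\mathcal N(x,\sigma^2I)$ satisfies $\mathrm{KL}(\nu,\Gamma)\le\frac d2\log(1+\rho^2m^2)$. Hence $\|\nabla f(x)\|\le\frac K2\mathbb E_\nu\|G_S\|^2\le4K\Lambda/m$ on the whole ball. The ball is convex, so integrating over couplings gives
$$\mathbb E_Qf\le\mathbb E_Pf+\frac{4K\Lambda}mW_1(Q,P).$$

*Step 2: the prior.* Apply Lemma 2 at level $\delta/2$ with $g=\ell-\frac12$ and $b=\frac12$, taking both the prior and $\nu$ equal to $P*\mathcal N(0,\sigma^2I)$. This gives $\mathbb E_Pf\le\log(6/\delta)/m$.

On both events, $\Delta_S(Q)^2\le\mathbb E_Q\Delta_S^2\le\mathbb E_Qf+4K/m$ yields (7). ∎

## 6 Conclusion

The generalisation theorem for the Bures-Wasserstein SGD follows from one PAC-Bayes inequality for gradients, integrated along a segment. We end with two questions raised by HG.

*Are covering numbers needed?* They are not needed for the bounds treated here. For Gaussian posteriors, the transport term in (4) also depends on the dimension only through $W_2(Q,P)$.

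*What about non-convex losses?* Theorems 3, 4 and 6 and Corollary 5 apply to them. What remains is an optimisation problem, namely to bound $W_2(\hat Q_N,\hat Q)$ without convexity.

## Appendix A. Background on Lipschitz losses

*Gradients.* Set $\nabla_h\ell(h,z)=0$ where $\ell(\cdot,z)$ is not differentiable. This defines a measurable map of norm at most $K$. By the theorems of Rademacher and Fubini, for almost every $h$, the function $\ell(\cdot,z)$ is differentiable at $h$ for $\mu$-almost every $z$. Dominated convergence then shows that, for every $S$, the function $G_S$ of Lemma 2 with $g=\nabla_h\ell$ equals $\nabla\Delta_S$ almost everywhere.

This is enough, because we integrate gradients only against measures with a density. In Theorem 3, $\nu_t$ has a density for $t<1$ and $t\mapsto\Delta_S(X_t)$ is Lipschitz, which justifies the line integral.

*Extension.* In Theorem 6, use the McShane extension
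$$x\mapsto\min\Big\{1,\ \inf_{h\in\mathcal H}\big(\ell(h,z)+K\|x-h\|\big)\Big\}.$$
It is jointly measurable, since the infimum can be restricted to a countable dense set.

## Appendix B. Bounds in $W_1$ for Gaussian posteriors and data-dependent priors

We record how the intermediate Lipschitz bounds of HG (their Sections 3.1 and 4) follow from Theorem 6. The reduction by projection is theirs. The population Gibbs prior used in part (iii) goes back to Catoni (2007) and Lever et al. (2013).

Let $\mathcal C$ be the set of non-degenerate Gaussians with mean of norm at most $M$ and covariance at most $\beta I$. Fix $\theta\in(0,1]$, set
$$\rho=1+M+2\sqrt{\beta\big(d+\log(1/\theta)\big)},\qquad B=D+K\rho,$$
and define $\Lambda$ as in Theorem 6.

**Corollary 7.** *Assume (A1), and let $P$ be data-free with a finite first moment.*

*(i) If $\ell\in[0,1]$, then with probability at least $1-\delta$, every $Q\in\mathcal C$ satisfies (7) with $2\theta$ added to the right side.*

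*(ii) With probability at least $1-\delta$, every $Q\in\mathcal C$ satisfies*
$$|\Delta_S(Q)|\le2K\sqrt\beta\,\theta+\sqrt{\frac{8KB\big(\Lambda W_1(Q,P)+1\big)+4B^2\log(6/\delta)}m}.$$

*(iii) If the loss is convex and $P\in\mathcal C$, then with probability at least $1-2\delta$ the bound in (ii) holds with $W_1(Q,P)$ replaced by $W_1(Q,Q^*)+\beta\lambda\sqrt{\log(3/\delta)/m}$.*

With $\theta=\min(1,\beta^{3/2})/m$, part (i) gives their Gaussian bound for bounded losses. With $\theta=1/m$, part (ii) gives their explicit bound for unbounded losses, up to numerical constants. For $\lambda\le\sqrt m$ and $\delta\ge1/m$, the extra term in (iii) is at most $\beta\sqrt{\log(3m)}$. The rates of (ii) therefore hold with $Q^*$ as the prior, up to a logarithm.

*Proof.* Let $t=2\sqrt{d+\log(1/\theta)}\ge2$. Both $\mathbf 1\{\|\xi\|>t\}$ and $(\|\xi\|-t)_+$ are at most $e^{(\|\xi\|^2-t^2)/4}$, whose mean is $2^{d/2}e^{-d}\theta\le\theta$. A draw $h=a+\Sigma^{1/2}\xi$ from $Q\in\mathcal C$ satisfies $\|h\|-\rho\le\sqrt\beta(\|\xi\|-t)$. Therefore
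$$Q(\|h\|>\rho)\le\theta,\qquad \mathbb E_Q\|h-\Pi_\rho h\|\le\sqrt\beta\,\theta.$$
Pushing $Q$ forward by $\Pi_\rho$ thus changes $\Delta_S(Q)$ by at most $2\theta$ in case (i), and by at most $2K\sqrt\beta\,\theta$ in case (ii). Pushing both $Q$ and $P$ forward does not increase $W_1$. Now apply Theorem 6 on the ball, to $\ell$ for (i) and to $(\ell+B)/(2B)$ for (ii).

For (iii) we use the following consequence of the transport and log-Sobolev inequalities (Bobkov and Ledoux, 2000). If $\pi$ has density $e^{-V}$ with $V$ being $\beta^{-1}$-strongly convex, and $\log\frac{\mathrm d\nu}{\mathrm d\pi}$ is Lipschitz, then
$$W_2^2(\nu,\pi)\le2\beta\,\mathrm{KL}(\nu,\pi)\le\beta^2\,\mathbb E_\nu\Big\|\nabla\log\frac{\mathrm d\nu}{\mathrm d\pi}\Big\|^2.$$
Take $\pi=Q^*$ and $\mathrm d\nu\propto e^{-\frac\lambda{2K}R}\mathrm dP$. The measure $\nu$ is data-free, so Lemma 2 with prior $\nu$ gives, with probability at least $1-\delta$,
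$$W_1^2(\nu,Q^*)\le W_2^2(\nu,Q^*)\le\frac{\beta^2\lambda^2}{4K^2}\,\mathbb E_\nu\|\nabla\Delta_S\|^2\le\frac{\beta^2\lambda^2\log(3/\delta)}m.$$
Apply (ii) with prior $\nu$, and conclude by the triangle inequality. ∎
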